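\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand\nt[1]{\overline{#1}}
\newcommand\tv{\widetilde v}
\newcommand\tL{\widetilde L}
\newcommand\tD{\widetilde D}

\begin{document}

\begin{center}
\hrule\vskip6mm
\textbf{A SHORT PROOF OF THE MONOTONICITY\\ OF THE GOODNESS METHOD}
\par\medskip
Claude. Autonomous unpublished manuscript
\vskip5mm\hrule
\end{center}

\begin{abstract}
The goodness method of Camps, Mora and Saumell rates finitely many options on the basis of approvals, disapprovals and preferences. Its authors proved that raising an option in the votes, with no other change, neither lowers its rating nor worsens its position relative to any rival. We derive this theorem from the definition of the method by means of a single lemma about sets of options. The argument uses no paths and deals with all the changes in the votes at once. It also shows that the raised option gains at least as much as any other.

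\bigskip\noindent
\textbf{Classification MSC2020:} \textit{03B42, 91B12, 91B14.}
\end{abstract}

\section{Introduction}

This note gives a new proof of the monotonicity theorem of Camps, Mora and Saumell for approval-disapproval-preferential voting \cite[Thm.~7.1]{cms}. The proof takes nothing from their work except the definitions, which are recalled in \S\,2.

\paragraph{1.1}
Suppose that voters can approve options, disapprove them, and compare them with each other. The goodness method combines these data by letting approval spread to the options that are preferred to an approved one, and disapproval to those that are ranked below a disapproved one. Each option is then rated by its revised approval minus its revised disapproval. This difference is called its acceptability.

Because of this spreading, a change in favour of one option can also help its rivals. Take seven votes, with the approved options written before the bar and the disapproved ones after it:
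\[
2:\ a\mid b,\qquad 1:\ {}\mid a\succ b,\qquad 4:\ {}\mid b\succ a .
\]
Counted in votes, the acceptabilities of $a$ and $b$ are $2-5=-3$ and $2-7=-5$. If the middle vote changes to $a\mid b$, they become $3-4=-1$ and $3-7=-4$. So $b$ has gained, although still nobody approves it. We shall see that such a side effect never exceeds the gain of the raised option, which itself is never negative. Monotonicity follows at once.

\paragraph{1.2}
The only earlier proof known to us is the original one. The later article \cite{prac}, where the method is renamed path-revised approval choice, attributes the result to \cite{cms}. That proof starts from formulas that give the revised values as maxima over paths. These formulas come from the Blake canonical form of the logical constraints, through the criteria of disjoint resolvability and unquestionability of \cite{dp}. The modification of the votes is then split into four kinds of elementary changes, symmetric in pairs. For each kind, one score is varied continuously, and the optimal paths are followed through the ranges where their value depends on that score.

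Here we fix a level instead, and look at the options whose revised approval does not exceed it. They form the largest set with a certain property that can be read from the \emph{unrevised} data (Lemma~\ref{lem}). Comparing two profiles then amounts to checking that two particular sets have this property (Proposition~\ref{prop}).

\paragraph{1.3}
Several of the ideas involved have precedents. Lemma~\ref{lem} is a form of the bottleneck duality between paths and cuts of Edmonds and Fulkerson \cite{ef}, and one half of it is an instance of the bound for autarkic sets in \cite[Props.~3.8 and 4.14]{dp}. Part~(a) of Proposition~\ref{prop} corresponds to a known property of the path scores of Schulze \cite{schulze}; see also \cite[\S\,12]{crc}. Finally, deducing the preservation of a ranking from a comparison of increments is a device used for centrality measures by Boldi, Vigna and their coauthors \cite{blv,bdfv}. None of these results is assumed below.

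\section{General framework}

\paragraph{2.1}
Let $A$ be a finite set of options. The \textbf{literals} are the propositions $g_y$ (`$y$ is good'), their negations $\nt g_y$, and the propositions $p_{yz}$ (`$y$ is preferable to $z$'), where $y,z\in A$ and $y\ne z$. The negation of $p_{yz}$ is taken to be $p_{zy}$. A \textbf{valuation} $v$ gives each literal a value in $[0,1]$. In a vote, this value is the fraction of voters who support the literal, but our arguments hold for arbitrary valuations.

The method of \cite[\S\,7]{cms} is based on the constraints
\begin{equation}\label{doctrine}
\nt g_y\lor p_{yz}\lor g_z\qquad(y\ne z).
\end{equation}
They lead to the following revision step $v\mapsto v'$:
\begin{align}
v'(g_y)&=\max\Big(v(g_y),\ \max_{z\ne y}\,\min\big(v(p_{yz}),v(g_z)\big)\Big),\label{r1}\\
v'(\nt g_y)&=\max\Big(v(\nt g_y),\ \max_{z\ne y}\,\min\big(v(p_{zy}),v(\nt g_z)\big)\Big),\label{r2}\\
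v'(p_{yz})&=\max\Big(v(p_{yz}),\ \min\big(v(g_y),v(\nt g_z)\big)\Big).\label{r3}
\end{align}
This step lowers no value and creates no new ones. Its iterates therefore stop at a valuation $v^*$ with $v^*\ge v$ and $(v^*)'=v^*$. The \textbf{acceptability} of $y$ is
\[
D(y)=v^*(g_y)-v^*(\nt g_y),
\]
and the \textbf{goodness winners} are the options that maximize $D$.

\paragraph{2.2}
We say that $\tv$ is obtained from $v$ by \textbf{raising} $x$ when
\begin{equation}\label{raise}
\begin{aligned}
\tv(g_x)&\ge v(g_x), &\qquad \tv(p_{xz})&\ge v(p_{xz}),\\
\tv(\nt g_x)&\le v(\nt g_x), &\qquad \tv(p_{zx})&\le v(p_{zx}),
\end{aligned}
\end{equation}
for every $z\ne x$, and $\tv$ agrees with $v$ on the remaining literals. Moving $x$ up in some ballots, with no other change, has this effect on each of them, and hence on their average. Condition (\ref{raise}) allows any combination of the four kinds of changes considered in \cite{cms}. A tilde will mark the objects that correspond to $\tv$.

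\paragraph{2.3}
Let $v^\circ$ be the valuation given by $v^\circ(q)=v(\nt q)$. Negating all literals exchanges (\ref{r1}) with (\ref{r2}), and it turns (\ref{r3}) into the same formula for $p_{zy}$. Therefore $(v^\circ)^*=(v^*)^\circ$. It also exchanges the two rows of (\ref{raise}). So, if $\tv$ is obtained from $v$ by raising $x$, then $v^\circ$ is obtained from $\tv^\circ$ by raising $x$.

\section{Closed sets}

For $X\subseteq A$, let
\[
\partial X=\{\,g_y : y\in X\,\}\ \cup\ \{\,p_{yz} : y\in X,\ z\notin X\,\}.
\]
Given a real number $t$, we call $X$ \textbf{$t$-closed} for $v$ when $v\le t$ on $\partial X$. The idea is that approval above the level $t$ is absent from such a set and has no way of entering it.

\begin{lemma}\label{lem}
The set $L_t=\{\,y\in A: v^*(g_y)\le t\,\}$ is $t$-closed for $v$, and it contains every set that is $t$-closed for $v$.
\end{lemma}

\begin{proof}
Let $y\in L_t$ and $z\notin L_t$. Since $v^*$ is invariant, (\ref{r1}) gives
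\[
\min\big(v^*(p_{yz}),v^*(g_z)\big)\le v^*(g_y)\le t<v^*(g_z),
\]
whence $v^*(p_{yz})\le t$. So $L_t$ is $t$-closed for $v^*$, and also for $v\le v^*$.

Now let $X$ be $t$-closed for $v$, and let $y\in X$. Every minimum in (\ref{r1}) involves a literal of $\partial X$, namely $g_z$ if $z\in X$ and $p_{yz}$ otherwise. So does the minimum in (\ref{r3}), namely $g_y$. Hence $X$ is $t$-closed for $v'$. By iteration it is $t$-closed for $v^*$, which implies $X\subseteq L_t$.
\end{proof}

\section{Monotonicity}

We first compare the revised approvals. The disapprovals will follow by symmetry.

\begin{proposition}\label{prop}
Let $\tv$ be obtained from $v$ by raising $x$. Then
\begin{itemize}
\item[\textup{(a)}] $\tv^*(g_x)\ge v^*(g_x)$;
\item[\textup{(b)}] $\tv^*(g_x)-v^*(g_x)\ge\tv^*(g_y)-v^*(g_y)$ for every $y\in A$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take $t=\tv^*(g_x)$, so that $x\in\tL_t$. Then $\partial\tL_t$ contains none of the literals that may have decreased, namely $\nt g_x$ and the $p_{zx}$. Thus $v\le\tv\le t$ on $\partial\tL_t$. Lemma~\ref{lem} gives $\tL_t\subseteq L_t$, and in particular $v^*(g_x)\le t$.

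\smallskip
(b) We claim that, for every $t$, the set $L_t\setminus\tL_t$ is empty or contains $x$. Assume that it does not contain $x$. A literal of $\partial(L_t\cup\tL_t)$ has the form $g_u$ or $p_{uz}$, with $u\in L_t\cup\tL_t$ and $z$ outside this union. If $u\in\tL_t$, the literal lies in $\partial\tL_t$, where $\tv\le t$. Otherwise it lies in $\partial L_t$ and $u\ne x$, so it has not increased and $\tv\le v\le t$ on it. Hence $L_t\cup\tL_t$ is $t$-closed for $\tv$. Lemma~\ref{lem} gives $L_t\subseteq\tL_t$, as claimed.

Now, $y\in L_t\setminus\tL_t$ means that $v^*(g_y)\le t<\tv^*(g_y)$. So the claim is an inclusion between half-open intervals:
\[
\big[\,v^*(g_y),\,\tv^*(g_y)\,\big)\ \subseteq\ \big[\,v^*(g_x),\,\tv^*(g_x)\,\big).
\]
If the first interval is empty, (b) follows from (a). If not, it follows by comparing their lengths.
\end{proof}

\begin{theorem}\label{thm}
Let $\tv$ be obtained from $v$ by raising $x$. Then, for every $y\in A$,
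\begin{equation}\label{main}
\tD(x)\ge D(x)\qquad\text{and}\qquad \tD(x)-\tD(y)\ge D(x)-D(y).
\end{equation}
In particular, $D(x)\ge D(y)$ implies $\tD(x)\ge\tD(y)$, and $D(x)>D(y)$ implies $\tD(x)>\tD(y)$.
\end{theorem}

\begin{proof}
By \S\,2.3, Proposition~\ref{prop} applies both to the passage from $v$ to $\tv$ and to the passage from $\tv^\circ$ to $v^\circ$. It gives respectively
\begin{align*}
\tv^*(g_x)-v^*(g_x)&\ \ge\ \max\big(0,\ \tv^*(g_y)-v^*(g_y)\big),\\
v^*(\nt g_x)-\tv^*(\nt g_x)&\ \ge\ \max\big(0,\ v^*(\nt g_y)-\tv^*(\nt g_y)\big).
\end{align*}
Adding these inequalities, we get $\tD(x)-D(x)\ge\max\big(0,\,\tD(y)-D(y)\big)$, which is (\ref{main}).
\end{proof}

\begin{corollary}\label{cor}
If a goodness winner is raised, it is still a goodness winner. If it was the only one, it is still the only one.
\end{corollary}

\section{Concluding remarks}

Theorem~\ref{thm} and Corollary~\ref{cor} contain Theorem~7.1 and Corollary~7.2 of \cite{cms}. The second inequality of (\ref{main}) says somewhat more than is stated there: the lead of the raised option over a rival cannot shrink, and its lag behind a rival cannot grow.

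Although paths were not needed, their role is easily recovered. Consider the paths $y_0y_1\dots y_n$, with $n\ge0$, for which $v(g_{y_n})$ and all the $v(p_{y_{i-1}y_i})$ exceed $t$. None of them starts in a $t$-closed set, since it could neither leave that set nor end in it. On the other hand, the options at which none of them starts clearly form a $t$-closed set. By Lemma~\ref{lem}, this set is $L_t$. This is equivalent to the path formula for $v^*(g_y)$ from which the original proof sets out.

\appendix
\section{Appendix: The Blake canonical form}

In \cite[\S\,7.2]{cms} the goodness method is specified by iterating (\ref{r1}--\ref{r3}), as we have done. The general theory of \cite{dp} prescribes instead the use of all prime clauses, and \cite[Prop.~A.7]{cms} serves to reconcile the two definitions. We check here that closed sets do this too, so that Theorem~\ref{thm} holds under either definition without appeal to that proposition.

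A clause is a set of literals, read as their disjunction. It is \textbf{prime} when it is entailed by (\ref{doctrine}) and none of its proper subsets is. The revision step in question is
\begin{equation}\label{blake}
v'(q)=\max_{C\ni q}\ \min_{r\in C\setminus\{q\}}v(\nt r),
\end{equation}
where $C$ runs over the prime clauses, including the clauses $\{q,\nt q\}$. The latter ensure that $v'\ge v$, so the iterates stop as before.

\begin{proposition}
Iterating \textup{(\ref{blake})} gives the same values $v^*(g_y)$ and $v^*(\nt g_y)$ as iterating \textup{(\ref{r1}--\ref{r3})}.
\end{proposition}

\begin{proof}
Lemma~\ref{lem} determines the values $v^*(g_y)$ from $v$, and both steps are symmetric under negation. So it is enough to prove that lemma for (\ref{blake}).

The first half of its proof only requires the clauses (\ref{doctrine}) to be prime. They are, since each literal of $\nt g_y\lor p_{yz}\lor g_z$ is the only true one in some model of (\ref{doctrine}). For $\nt g_y$ and $g_z$, let $z$ be preferred to $y$, and let all options be bad or all good, respectively. For $p_{yz}$, let $y$ be the only good option and let it be preferred to all others.

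For the second half we need the following fact: if a prime clause $C$ contains $q\in\partial X$, then $\nt r\in\partial X$ for some $r\in C\setminus\{q\}$. Since $C$ is prime, some model of (\ref{doctrine}) makes all of $C\setminus\{q\}$ false. Modify it by making all of $\partial X$ false, which is possible because $\partial X$ contains no pair of opposite literals. The result is again a model. Indeed, $\nt g_y\lor p_{yz}\lor g_z$ is satisfied by $\nt g_y$ if $y\in X$, it is satisfied by $p_{yz}$ if $y\notin X$ and $z\in X$, and it is unaffected if $y,z\notin X$. So the new assignment satisfies $C$. As $q$ is now false, some $r\in C\setminus\{q\}$ has become true, that is, $\nt r\in\partial X$.
\end{proof}

\end{document}
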